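\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{Capturing Only the Unavoidable Rules with Octagon Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Octagon embeddings model each relation of a knowledge graph as a product of planar octagons. The main expressivity result for this model states that a regular base of composition rules can be captured without any unintended rules. We show that this statement is false, and we determine what can be achieved instead. Call an embedding non-vacuous if it makes no rule body unsatisfiable. For every finite set of Horn rules over binary relations, we construct a non-vacuous octagon embedding which captures exactly the rules that hold in all non-vacuous octagon embeddings of that set. Recursion, repeated relations, inverses and intersections are all allowed. It follows that a finite rule base can be faithfully captured if and only if each non-entailed rule, taken separately, has a non-vacuous countermodel with a single coordinate. The dimension of our embedding is doubly exponential in the number of relations, and such growth is necessary when all Horn rules are taken into account. We also prove a corrected version of the original statement, which adds one condition on intermediate relations and allows nested inverses.
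\end{abstract}

\section{Introduction}
A knowledge graph records facts as labelled edges between entities, and it often comes with rules that describe how its relations interact. Region based embeddings \cite{GS18,BoxE,ExpressivE} give both a geometric form. Entities become vectors, and a relation $r$ becomes a set $\gamma(r)$ of pairs of vectors. A rule such as
\begin{align*}
r_1(X,Y)\wedge r_2(Y,Z)\rightarrow r_3(X,Z)
\end{align*}
then says that the composition of two regions lies inside a third. Prior knowledge can thus be imposed through constraints on the regions. However, if the regions must have a simple shape, imposing some rules may force others that do not follow logically. To use such a model safely, we need to know which rules are forced.

Charpenay and Schockaert \cite{CS24} studied this problem for products of axis-aligned octagons. They call a composition rule \emph{regular} if its relations are pairwise distinct. Their main result, Proposition~10 of \cite{CS24}, concerns \emph{regular rule bases}, i.e.\ sets of regular composition rules which entail only regular and trivial composition rules. It states that every such rule base has an octagon embedding which captures precisely the entailed composition rules. This result has become a point of comparison for later models \cite{Reshuffle,CS25}. It leaves out inverses, repeated relations and recursion, and for rule bases that cannot be captured exactly, it does not say how close we can get.

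We first show that the result does not hold (Proposition~\ref{propCounter}), so it cannot be strengthened in its original form. Unintended rules can be forced even for regular rule bases. We therefore ask for an embedding that captures \emph{only} the forced rules. Throughout, we compare embeddings that are non-vacuous, in the sense that they leave every rule body satisfiable. Our main result (Proposition~\ref{propMain}) is that every finite set of Horn rules over binary relations has such a best octagon embedding. The difficulty is that infinitely many rules must be excluded using finitely many coordinates. We overcome it by rounding octagons to bounded integer parameters in a way that preserves counterexamples to rules of any length.

This yields a necessary and sufficient condition for a finite rule base to be faithfully captured. For path rules, the condition is decidable whenever the entailed bodies are given by finite automata, which covers all regular rule bases (Proposition~\ref{propAutomata}). For general Horn rules, we show that a best embedding may need doubly exponentially many coordinates, and that recognising the forced rules is coNP-complete (Propositions~\ref{propLower} and~\ref{propCoNP}). Finally, we recover the conclusion of \cite{CS24} under one additional condition on intermediate relations, and we extend it to rules with arbitrarily nested inverses (Proposition~\ref{propInverse}).

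\section{Preliminaries}
We fix a set $\R$ of $n\geq 1$ binary relations. As in \cite{CS24}, an \emph{octagon} is a set
\begin{align}\label{eqOctagon}
\{(x,y) \mid x^-\leq x\leq x^+,\; y^-\leq y\leq y^+,\; u^-\leq y-x\leq u^+,\; v^-\leq x+y\leq v^+\}
\end{align}
with eight real parameters. A $d$-dimensional \emph{octagon embedding} $\gamma$ assigns octagons $O^r_1,\ldots,O^r_d$ to each $r\in\R$. The region $\gamma(r)$ consists of the pairs $(\mathbf{x},\mathbf{y})\in\mathbb{R}^d\times\mathbb{R}^d$ with $(x_i,y_i)\in O_i^r$ for all $i$. The one-dimensional embeddings $r\mapsto O^r_i$ are the \emph{coordinates} of $\gamma$. Entity vectors play no role in this paper.

\paragraph{Rules.}
A \emph{Horn rule} has the form $B\rightarrow r(X,Y)$. Its body $B$ is a finite conjunction of atoms $s(U,V)$ with $s\in\R$, in which $X$ and $Y$ occur. Variables may coincide. We abbreviate the \emph{closed path rule}
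\begin{align*}
s_1(X_0,X_1)\wedge\ldots\wedge s_k(X_{k-1},X_k)\rightarrow r(X_0,X_k)\qquad(k\geq 1)
\end{align*}
as $s_1\cdots s_k\rightarrow r$ and treat its body as a word. These are the extended composition rules of \cite{CS24}. In a \emph{two-way path rule}, the letters may also be inverses $s^{-1}$, where $s^{-1}(U,V)$ stands for $s(V,U)$.

An embedding \emph{captures}, or satisfies, a rule if the rule is true when each $r$ is interpreted as $\gamma(r)$. Writing $\diamond$ for relational composition and $\gamma(s_1\cdots s_k)=\gamma(s_1)\diamond\ldots\diamond\gamma(s_k)$, the rule $w\rightarrow r$ is captured iff $\gamma(w)\subseteq\gamma(r)$. We write $\K\models\rho$ for first-order entailment. Forward chaining along a path gives the standard fact that a set $\K$ of closed path rules entails a closed path rule $w\rightarrow r$ iff $w$ arises from $r$ by repeatedly replacing the head of a rule of $\K$ with its body.

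\paragraph{Faithfulness.}
A \emph{rule language} $\Lang$ is any set of Horn rules over $\R$ that contains all closed path rules. It specifies which rules we take into account.

\begin{definition}
Let $\Lang$ be a rule language and $\K\subseteq\Lang$. An octagon embedding $\gamma$ is \emph{non-vacuous} if the body of every rule in $\Lang$ is satisfiable in $\gamma$. It captures $\K$ \emph{faithfully} if it is non-vacuous and the rules of $\Lang$ that it captures are exactly those entailed by $\K$. A rule of $\Lang$ is \emph{unavoidable} for $\K$ if it is captured by every non-vacuous octagon embedding that satisfies $\K$.
\end{definition}

A vacuous embedding satisfies a constraint $B\rightarrow\bot$, which $\K$ never entails, and hence every rule with body $B$. For the two path languages, non-vacuity follows from the other requirement of faithfulness as soon as some relation $z$ is not a head in $\K$: if $\gamma(w)=\emptyset$, then $\gamma$ captures the non-entailed rule $ww\rightarrow z$.

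A body is satisfiable in $\gamma$ iff it is satisfiable in every coordinate. If it is, then a rule with that body holds in $\gamma$ iff it holds in every coordinate, because a violation in one coordinate can be completed with satisfying assignments in the others. We call this the \emph{product property}.

\section{Rounding Octagons}\label{secRounding}
By the product property, it suffices to understand single coordinates. We call a one-dimensional embedding \emph{centred} if $u^-\leq 0\leq u^+$ and $v^-\leq 0\leq v^+$ for each of its octagons. Given $m\geq 1$, let
\begin{align}\label{eqM}
D=8n+2, \qquad M=(16mD)^{D^D}.
\end{align}
A \emph{grid embedding} is a centred one-dimensional embedding whose parameters are integers in $[-M,M]$. The next result allows us to restrict attention to these finitely many embeddings.\footnote{The proofs of all propositions are given in the appendix.}

\begin{proposition}\label{propRounding}
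Let $\delta$ be a one-dimensional octagon embedding in which the body of every closed path rule is satisfiable, and let $x,y\in\mathbb{R}$. There are a grid embedding $\delta'$ and $x',y'\in\mathbb{R}$ such that:
\begin{enumerate}
\item $\delta$ and $\delta'$ satisfy the same Horn rules with at most $m$ body atoms;
\item for every $r\in\R$, we have $(x,y)\in\delta(r)$ iff $(x',y')\in\delta'(r)$;
\item every body, of any size, that is satisfiable in $\delta$ is satisfiable in $\delta'$. If it is satisfiable in $\delta$ with $X=x$ and $Y=y$, then it is satisfiable in $\delta'$ with $X=x'$ and $Y=y'$.
\end{enumerate}
\end{proposition}

The first two properties depend on the signs of finitely many linear forms in the parameters, so they could be obtained with the rounding method of Frank and Tardos \cite{FT87}. The third involves infinitely many forms. What makes it attainable is that, after centring, large coefficients in these forms are always positive and only multiply non-negative numbers. Moreover, the resulting inequalities only need to be preserved in one direction.

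\section{Expressivity of Octagon Embeddings}

\subsection{Regular Rule Bases}
We begin with the negative result, which contradicts Proposition~10 of \cite{CS24}.

\begin{proposition}\label{propCounter}
There is a regular rule base $\K$, with at most two atoms in each body, such that every octagon embedding which satisfies $\K$ captures a regular closed path rule with at most $36$ body atoms that is not entailed by $\K$. This remains true if the bounds in \eqref{eqOctagon} may be strict or infinite.
\end{proposition}

Non-vacuity is not assumed here. To see the idea, consider an increasing path with three steps $a,b,c$ in one coordinate, and a relation $t$ whose octagon contains those of $a$, $c$ and $ac$. This octagon cannot record where the long step $ac$ was taken. As a result, $bt$ or $tb$ can imitate $abc$ on the path, provided that $b$ can be moved to one of its ends. Every sufficiently long path has a monotone part on which this, or a simpler imitation, occurs.

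The gap in the proof of \cite{CS24} is in the appendix lemma on lower $x$-bounds. For a body $r_1\cdots r_k$, this lemma asserts that the octagon built for a relation $s$ reaches the smallest index of the $r_j$ from which $s$ is derived only if these $r_j$ are consecutive. This fails for the body $r_1r_2r_3$ and the rules $r_1\rightarrow s$ and $r_3\rightarrow s$.

\subsection{Arbitrary Rule Bases}
Let $\Lang$ be a rule language and let $\K\subseteq\Lang$ be finite, with at most $m$ atoms in each body. We define $\gamma_\K$ to have one coordinate for each non-vacuous grid embedding that satisfies $\K$. There is at least one, since we can map every relation to $\{(0,0)\}$. The following is our main result.

\begin{proposition}\label{propMain}
The embedding $\gamma_\K$ is non-vacuous, satisfies $\K$, and captures a rule of $\Lang$ iff that rule is unavoidable for $\K$. Its dimension is at most $(2M+1)^{8n}=(2m)^{2^{O(n\log n)}}$. Moreover, the following are equivalent:
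\begin{enumerate}
\item some octagon embedding captures $\K$ faithfully;
\item $\gamma_\K$ captures $\K$ faithfully;
\item each rule of $\Lang$ that is not entailed by $\K$ is violated by some non-vacuous one-dimensional octagon embedding that satisfies $\K$.
\end{enumerate}
\end{proposition}

Thus no non-vacuous octagon embedding of $\K$, in any dimension, avoids a rule of $\Lang$ that $\gamma_\K$ captures. In the third condition, the countermodels may be chosen independently for each of the rules.

As a small recursive example, take $\K=\{rr\rightarrow r,\ sr\rightarrow s\}$, with $\Lang$ the closed path rules. The entailed bodies are $r^k$ ($k\geq1$) for $r$ and $sr^k$ ($k\geq 0$) for $s$. In $[0,2]^2$, the regions $x=y$ for $r$ and $|y-x|\leq 1$ for $s$ refute $w\rightarrow r$ if $w$ contains $s$, and $w\rightarrow s$ if $w$ contains $s$ twice. The regions $[0,1]^2$ for $r$ and $\{0\}\times[0,1]$ for $s$ refute $w\rightarrow s$ if $w$ starts with $r$. Hence $\K$ can be captured faithfully. For path rules, such an analysis can be automated.

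\begin{proposition}\label{propAutomata}
Let $\Lang$ be the set of closed path rules or the set of two-way path rules. Given a finite $\K\subseteq\Lang$, we can compute $\gamma_\K$ and, for each $r\in\R$, a finite automaton that accepts the words $w$ for which $w\rightarrow r$ is unavoidable. If we are also given finite automata for the entailed bodies of each relation, we can decide whether $\K$ can be captured faithfully.
\end{proposition}

The entailed bodies of a regular rule base form finite, computable sets. We can therefore decide for which regular rule bases the conclusion of \cite{CS24} is true.

The dimension of $\gamma_\K$ is large. If all Horn rules are taken into account, however, doubly exponential growth cannot be avoided.

\begin{proposition}\label{propLower}
Let $\Lang$ be the set of all Horn rules and $n\geq 4$. There is a set $\K$ of $O(n^2)$ rules, each with fewer than $n$ body atoms, such that every non-vacuous octagon embedding which captures exactly the unavoidable rules for $\K$ has dimension at least $2^{2^{n-4}}$.
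\end{proposition}

A single rule can be examined without constructing $\gamma_\K$.

\begin{proposition}\label{propCoNP}
Let $\Lang$ be the set of all Horn rules. Given $\R$, a finite $\K$ and a rule $\rho$, deciding whether $\rho$ is unavoidable for $\K$ is coNP-complete.
\end{proposition}

\subsection{Rules with Inverses}
We now give a purely logical condition under which no unintended rule is forced. Let $\K$ be a set of two-way path rules. For a relation or inverse relation $s$, let $L_s$ be the set of words $w$, possibly with inverses, such that $\K\models w\rightarrow s$. We write $\rel(w)$ for the set of relations that occur in $w$, in either direction.

\begin{proposition}\label{propInverse}
Let $\Lang$ be the set of two-way path rules, and let $\K\subseteq\Lang$ be such that:
\begin{itemize}
\item[(H1)] no word in any $L_s$ contains two occurrences of the same relation, in either direction;
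\item[(H2)] if $s$ occurs in a body of $\K$ with at least two atoms, then there are no $v,v'\in L_s$ with $\rel(v)\subsetneq\rel(v')$.
\end{itemize}
Then some octagon embedding of dimension $O(2^n n!)$ captures $\K$ faithfully.
\end{proposition}

For rule bases without inverses, (H1) is the assumption of \cite{CS24}, and Proposition~\ref{propCounter} shows that (H2) cannot be omitted. Relations that occur only as heads are not restricted by (H2). In particular, the result covers every set of two-way path rules in which no body repeats a relation and no head occurs in a body. It also allows symmetry rules and inverses of derived relations, as in $\{ab\rightarrow s,\ c^{-1}\rightarrow c,\ s^{-1}c\rightarrow r\}$.

\section{Related Work}
Guti\'errez-Basulto and Schockaert \cite{GS18} initiated the study of rules in embeddings with convex regions. BoxE \cite{BoxE} and ExpressivE \cite{ExpressivE} use restricted shapes. The former does not support composition, while the latter captures individual composition rules. The closest work is \cite{CS24}, from which we take the model, the idea of using one coordinate for each member of a finite family of configurations, and the counting argument in the first case of the proof of Proposition~\ref{propInverse}. The same authors later considered the same class of rule bases for MuRE \cite{CS25}. Our counterexample relies on the fixed slopes of octagons and makes no claim about that model.

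Pavlovi\'c, Sallinger and Schockaert \cite{Reshuffle} change the model by comparing different coordinates. In this way they capture left-regular rule bases, as well as arbitrary closed path rules up to a bounded number of inference steps. They also relate rule bases to grammars and show that their rule graphs only yield finite-state languages. We keep the coordinate-wise model, bound neither inference nor rule length, and obtain the best non-vacuous embedding of each finite rule base.

Our notion of faithfulness is a form of strong faithfulness, which is surveyed in \cite{Bourgaux}. Redlich and Bosse \cite{RB} study the classifications shared by all box models of a temporal knowledge base without roles, including dimension bounds and coNP-completeness. Their question is similar in spirit, but it concerns assertions about individuals rather than rules with arbitrarily large relational bodies.

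On the technical side, treating a variable and its negation as separate unknowns is the standard approach to octagonal constraints \cite{Mine}. Rounding that preserves the signs of bounded integer forms is due to Frank and Tardos \cite{FT87}, and the cone argument of Lemma~\ref{lemCone} is a known way of obtaining it (cf.\ \cite{EHKKLO}). The extension to unbounded forms in Lemma~\ref{lemRound} is, as far as we know, new.

\section{Conclusions}
Regularity does not guarantee that a rule base can be faithfully captured with octagons. Nevertheless, every finite set of Horn rules has a best non-vacuous octagon embedding, and whether it is faithful can be settled one rule and one coordinate at a time. Our construction identifies the limits of the model and is far too large to be used for learning. It remains open whether a much smaller dimension always suffices for path rules, and whether faithful capture is decidable when no automata for the entailed bodies are supplied.

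\appendix

\section{Rounding Octagons}

\subsection{Octagonal Constraints}
A \emph{literal} is a variable $U$ or its negation $-U$. In a one-dimensional embedding, an atom amounts to four \emph{unary} constraints $\ell\leq c$ and four \emph{binary} constraints $\ell+\ell'\leq c$, for literals $\ell,\ell'$. We allow $\ell'=\pm\ell$, which arises for atoms $s(U,U)$. The right-hand sides are the unary \emph{bounds} $x^+,-x^-,y^+,-y^-$ and the binary bounds $u^+,-u^-,v^+,-v^-$. The embedding is centred iff all its binary bounds are non-negative. For an integer vector $f$, we write $|f|$ for its $\ell_1$-norm.

\begin{lemma}\label{lemCentre}
If the body of every closed path rule is satisfiable in a one-dimensional embedding, then a translation of the real line makes the embedding centred.
\end{lemma}
\begin{proof}
Octagons are bounded. Hence $u_r^+<0$ or $u_r^->0$ would make $r^k$ unsatisfiable for large $k$, as was observed in \cite{CS24}. If $r(x,y)$ and $s(y,z)$ hold, then $z-x=(y+z)-(x+y)\leq v_s^+-v_r^-$. So $v_s^+<v_r^-$ would make $(rs)^k$ unsatisfiable for large $k$. We can thus choose $c$ with $\max_r v_r^-\leq 2c\leq\min_s v_s^+$ and translate by $-c$.
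\end{proof}

\begin{lemma}\label{lemCertificate}
Consider a finite system of unary and binary constraints, in which every literal has a unary constraint and all binary constraints have non-negative right-hand sides. The system is unsolvable iff some sum of two unary constraints and finitely many binary constraints, with repetitions allowed, has left-hand side $0$ and a negative right-hand side.
\end{lemma}
\begin{proof}
Such a sum clearly rules out a solution. Suppose there is none. For each literal $\ell$, consider the sums of one unary constraint and finitely many binary constraints whose left-hand side is $\ell$. Their right-hand sides take finitely many values below any threshold, so there is a least one, $h(\ell)$. By assumption, $h(\ell)+h(-\ell)\geq 0$. Assign to each literal $\ell$ the value $\half(h(\ell)-h(-\ell))$, which is consistent with negation. This value is at most $h(\ell)$, so the unary constraints hold. For a binary constraint $\ell+\ell'\leq c$ we have $h(\ell)\leq h(-\ell')+c$ and $h(\ell')\leq h(-\ell)+c$. Averaging these inequalities shows that the constraint holds.
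\end{proof}

\begin{lemma}\label{lemSigns}
Let $\theta\in\mathbb{R}^{8n}$ list the bounds of a one-dimensional embedding. Whether the embedding satisfies a given Horn rule with at most $m$ body atoms depends only on the signs of $f\cdot\theta$ for integer vectors $f$ with $|f|\leq 8m$.
\end{lemma}
\begin{proof}
The rule fails iff the constraints of the body, together with the negation of one of the eight constraints of the head, have a solution. Such a system has at most $4m$ literals and one strict constraint. Introduce an independent unknown $\varphi(\ell)$ for each literal. Keeping strictness, replace $\ell+\ell'\leq c$ by $\varphi(\ell)-\varphi(-\ell')\leq c$ and $\varphi(\ell')-\varphi(-\ell)\leq c$, and replace $\ell\leq c$ by $\varphi(\ell)-\varphi(-\ell)\leq 2c$. This does not affect solvability: take $\varphi(\ell)=\ell$ in one direction and $\ell=\half(\varphi(\ell)-\varphi(-\ell))$ in the other.

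A system of difference constraints is unsolvable iff its constraint graph has a simple cycle which has negative weight, or has zero weight and contains a strict constraint. Here a simple cycle has at most $4m$ edges, each weighted by $\pm\theta_i$ or $\pm2\theta_i$ for some $i$.
\end{proof}

\subsection{Rounding Vectors}
\begin{lemma}\label{lemCone}
Let $\theta\in\mathbb{R}^d$ be non-negative and let $H\geq 1$ be an integer. We can write $\theta=\sum_k\mu_kz_k$, with at most $d$ terms, where $\mu_k>0$ and $z_k\in\mathbb{N}^d$ has entries at most $H^{d-1}$, such that for all integer vectors $f$ with $|f|\leq H$:
\begin{align}\label{eqConform}
f\cdot\theta\geq 0\quad\Rightarrow\quad f\cdot z_k\geq 0\text{ for all $k$}.
\end{align}
For these $f$, and for any $\theta'=\sum_k\mu'_kz_k$ with all $\mu_k'>0$, the signs of $f\cdot\theta$ and $f\cdot\theta'$ agree.
\end{lemma}
\begin{proof}
Consider the cone defined by the inequalities $f\cdot z\geq0$, for all integer $f$ with $|f|\leq H$ and $f\cdot\theta\geq0$. It contains $\theta$ and lies in the non-negative orthant. By Carath\'eodory's theorem, $\theta$ is a positive combination of at most $d$ extreme rays. Each ray solves $d-1$ independent equations $f\cdot z=0$. By Cramer's rule, it is spanned by a vector of minors, and by Hadamard's inequality these are at most $H^{d-1}$ in absolute value. Applying \eqref{eqConform} to $f$ and $-f$ shows that each $f\cdot z_k$ is zero or has the sign of $f\cdot\theta$. They are not all zero unless $f\cdot\theta=0$, which gives the last claim.
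\end{proof}

\begin{lemma}\label{lemRound}
Let $N,D\geq2$ be integers and $\theta\in\mathbb{R}^D$. There is a $\theta'\in\mathbb{Z}^D$, with entries at most $(2ND)^{D^D}$ in absolute value, such that for all integer vectors $f$ with $|f|\leq N$:
\begin{itemize}
\item[(i)] $f\cdot\theta$ and $f\cdot\theta'$ have the same sign;
\item[(ii)] $(a+f)\cdot\theta\geq0$ implies $(a+f)\cdot\theta'\geq0$, for every $a\in\mathbb{N}^D$ that vanishes wherever $\theta$ is negative.
\end{itemize}
\end{lemma}
\begin{proof}
We keep zero entries at zero, and we change the sign of negative entries before and after rounding. After sorting, we may thus assume $\theta_1\geq\ldots\geq\theta_d>0$ with $1\leq d\leq D$. Call a real vector $\theta'$ a \emph{replacement} for $\theta$ if it satisfies (i) and (ii). By (i), a replacement is again positive and sorted, and a replacement of a replacement is a replacement.

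Let $\kappa_1=1$ and $\kappa_{j+1}=D(2N\kappa_j)^{D-1}$. Suppose that $\theta_1\leq\kappa_j\theta_j$, which is true for $j=1$. For $j<d$ we construct a replacement with $\theta'_1\leq\kappa_{j+1}\theta'_{j+1}$, and for $j=d$ an integer replacement with entries at most $\kappa_{d+1}$. Doing so for $j=1,\ldots,d$ proves the lemma, since $2ND\kappa_{j+1}\leq(2ND\kappa_j)^D$ and hence $\kappa_{d+1}\leq(2ND)^{D^D}$.

Apply Lemma~\ref{lemCone} with $H=2N\kappa_j$, and define
\begin{align*}
\theta'=\sum_k\min(\mu_k,\theta_{j+1})\,z_k\quad\text{if $j<d$},\qquad\qquad \theta'=\sum_kz_k\quad\text{if $j=d$}.
\end{align*}
Suppose $j<d$ and $i>j$. If the $i$th entry of $z_k$ is non-zero, then $\mu_k\leq\theta_i\leq\theta_{j+1}$, so the coefficient of $z_k$ is unchanged. Hence $\theta_i'=\theta_i$ for all $i>j$, and $\theta'_1\leq DH^{D-1}\theta_{j+1}=\kappa_{j+1}\theta'_{j+1}$. For $j=d$, the entries of $\theta'$ are integers of size at most $DH^{D-1}=\kappa_{d+1}$. In both cases, the signs of all integer forms of norm at most $H$ are preserved, which includes (i).

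For (ii), assume $(a+f)\cdot\theta\geq0$. Write $a=b+c$, where $b$ is supported on the first $j$ entries and $c$ on the others, and let $g=b+f$.
\begin{itemize}
\item Suppose $|b|>N\kappa_j$. Choose an integer vector $0\leq b_0\leq b$ with $|b_0|=N\kappa_j$. Then $|b_0+f|\leq H$ and $(b_0+f)\cdot\theta\geq N\kappa_j\theta_j-N\theta_1\geq0$. Hence $(a+f)\cdot\theta'\geq(b_0+f)\cdot\theta'\geq0$.
\item Suppose $|b|\leq N\kappa_j$, so that $|g|\leq H$, and $g\cdot\theta\geq0$. Then $(a+f)\cdot\theta'\geq g\cdot\theta'\geq0$.
\item Suppose $|b|\leq N\kappa_j$ and $g\cdot\theta<0$. Then $c\neq0$, so $j<d$. By \eqref{eqConform}, $g\cdot z_k\leq0$ for all $k$. No coefficient has increased, so $g\cdot\theta'\geq g\cdot\theta$. As $c\cdot\theta'=c\cdot\theta$, we get $(a+f)\cdot\theta'\geq(a+f)\cdot\theta\geq0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propRounding}]
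By Lemma~\ref{lemCentre}, we may translate $\delta$, $x$ and $y$ so that $\delta$ is centred. Let $\theta\in\mathbb{R}^{8n+2}$ list the bounds of $\delta$, followed by $x$ and $y$. Apply Lemma~\ref{lemRound} with $N=8m$, and read off $\delta'$, $x'$ and $y'$ from $\theta'$. By (i) and \eqref{eqM}, $\delta'$ is a grid embedding. The first property follows from (i) and Lemma~\ref{lemSigns}. The second follows from (i), because membership of $(x,y)$ in an octagon depends on forms of norm at most $3$.

For the third property, take the constraints of a body, optionally with the four unary constraints that express $X=x$ and $Y=y$. Suppose that this system is solvable under $\theta$. Consider any sum with left-hand side $0$ as in Lemma~\ref{lemCertificate}. Its right-hand side is $(a+f)\cdot\theta$, where $|f|\leq2$ accounts for the unary constraints and $a$ counts how often each binary bound is used. This value is non-negative by solvability, and $a$ is supported on non-negative entries of $\theta$. By (ii), $(a+f)\cdot\theta'\geq0$. Since $\delta'$ is centred, Lemma~\ref{lemCertificate} shows that the system is solvable under $\theta'$.
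\end{proof}

\section{Expressivity of Octagon Embeddings}

\subsection{Regular Rule Bases}
In this subsection, an octagon is any set obtained by restricting each of $x$, $y$, $y-x$ and $x+y$ to an interval, which need not be closed or bounded. A point belongs to an octagon $O$ as soon as each of these four forms takes a value there that lies between two of its values on $O$. We call this \emph{betweenness}. The projections $\dom(O)$ and $\ran(O)$ onto the first and second component are intervals.

\begin{lemma}\label{lemSlide}
Let $(p,q)\in O$. If $\xi\in\dom(O)$ and $\xi\leq p$, then $(\xi,y)\in O$ for some $y$ with $y-\xi\geq q-p$. If $\xi\in\ran(O)$ and $\xi\geq q$, then $(x,\xi)\in O$ for some $x$ with $\xi-x\geq q-p$.
\end{lemma}
\begin{proof}
Let $(\xi,y_0)\in O$ and $y=\xi+q-p$. If $y_0\geq y$, we are done. Otherwise $y_0<y\leq q$, and $(\xi,y)\in O$ by betweenness with respect to $(\xi,y_0)$ and $(p,q)$. The second claim follows by applying the map $(x,y)\mapsto(-y,-x)$, which preserves octagons.
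\end{proof}

We use indices in $\{0,\ldots,36\}$. There are relations $e_{ij}$ and $f_{ij}$ for $i<j$, and $t_{hijl}$ for $h<i<j<l$. For all $h<i<j$, the rule base $\K$ contains
\begin{align}
&e_{hi}\,e_{ij}\rightarrow e_{hj},\qquad e_{hi}\rightarrow f_{hj},\qquad e_{ij}\rightarrow f_{hj},\label{eqK1}\\
&e_{hi}\,f_{ij}\rightarrow f_{hj},\qquad f_{hi}\,e_{ij}\rightarrow f_{hj}.\label{eqK2}
\end{align}
For all $h<i<j<l$, with $t=t_{hijl}$, it also contains
\begin{align}
&e_{hi}\rightarrow t,\qquad e_{jl}\rightarrow t,\qquad e_{hi}\,e_{jl}\rightarrow t,\label{eqK3}\\
&e_{ij}\,t\rightarrow f_{hl},\qquad t\,e_{ij}\rightarrow f_{hl}.\label{eqK4}
\end{align}
Let $\rho^*$ be the regular rule $e_{0,1}\,e_{1,2}\cdots e_{35,36}\rightarrow f_{0,36}$.

\begin{lemma}\label{lemRegular}
$\K$ is a regular rule base, and $\K\not\models\rho^*$.
\end{lemma}
\begin{proof}
Give $e_{ij}$ and $f_{ij}$ the support $\{i+1,\ldots,j\}$, and give $t_{hijl}$ the support $\{h+1,\ldots,i\}\cup\{j+1,\ldots,l\}$. In each rule, the supports of the body atoms are non-empty, pairwise disjoint, and contained in the support of the head. Replacing heads by bodies preserves this property. So no entailed body repeats a relation, and an entailed body that contains its head consists of the head alone.

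For the second claim, interpret $e_{ij}$ as $\{(i,j)\}$, $t_{hijl}$ as $\{(h,i),(j,l)\}$, and $f_{ij}$ as the set of integer pairs $(x,y)\neq(i,j)$ with $i\leq x<y\leq j$. The rules \eqref{eqK1}--\eqref{eqK3} hold by inspection. The bodies in \eqref{eqK4} evaluate to $\{(i,l)\}$ and $\{(h,j)\}$, so these rules hold too. The pair $(0,36)$ violates $\rho^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propCounter}]
Let $\gamma$ satisfy $\K$. Suppose that $\gamma(rs)=\emptyset$ for two distinct relations $r,s$. Then $\gamma$ captures $rs\rightarrow e_{i-1,i}$, where we choose $e_{i-1,i}\notin\{r,s\}$. This rule is regular, and it is not entailed because $e_{i-1,i}$ is not a head in $\K$. We may therefore assume that all such compositions are non-empty. By the product property, every coordinate then satisfies $\K$. We show that every coordinate satisfies $\rho^*$, which suffices by Lemma~\ref{lemRegular}.

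Fix a coordinate and identify relations with their octagons. Let $(p_{i-1},p_i)\in e_{i-1,i}$ for $i=1,\ldots,36$. By \eqref{eqK1}, $(p_i,p_j)\in e_{ij}$ for all $i<j$. By \eqref{eqK2}, it is enough to find one pair $i<j$ with $(p_i,p_j)\in f_{ij}$.

By the Erd\H{o}s--Szekeres theorem \cite{ES35}, any $6^2+1$ reals contain a weakly monotone subsequence of length $7$. Reflecting the real line if necessary, we obtain $i_0<\ldots<i_6$ with $p_{i_0}\leq\ldots\leq p_{i_6}$. The intervals $\ran(e_{i_1i_2})$ and $\dom(e_{i_4i_5})$ intersect, and they contain $p_{i_2}$ and $p_{i_4}$ respectively. Hence one of them contains $p_{i_3}$. Let $(h,i,j,l)$ be $(i_0,i_1,i_2,i_3)$ in the first case and $(i_3,i_4,i_5,i_6)$ in the second. Writing $a=e_{hi}$, $b=e_{ij}$, $c=e_{jl}$ and $t=t_{hijl}$, we have
\begin{align*}
p_h\leq p_i\leq p_j\leq p_l,\qquad\text{and}\qquad p_l\in\ran(b)\ \text{ or }\ p_h\in\dom(b).
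\end{align*}
The intervals $\ran(a)$, $\dom(c)$ and $[p_i,p_j]$ intersect pairwise, so they share a point $\xi$. Applying Lemma~\ref{lemSlide} to $a$ and $c$ at $\xi$, we find a point $(x^*,y^*)\in a\diamond c$ with
\begin{align*}
y^*-x^*\geq\Delta,\qquad\text{where }\Delta=(p_i-p_h)+(p_l-p_j).
\end{align*}
By \eqref{eqK3}, $t$ contains $(p_h,p_i)$, $(p_j,p_l)$ and $(x^*,y^*)$.

Suppose $p_h\in\dom(b)$. Lemma~\ref{lemSlide} gives $(p_h,y)\in b$ with $y\geq p_h+p_j-p_i$.
\begin{itemize}
\item If $y\geq p_j$, then $f_{hj}$ contains $(p_h,p_i)$ and $(p_h,y)$ by \eqref{eqK1}, and hence $(p_h,p_j)$.
\item If $y<p_j$, then $p_h\leq y\leq p_j$, $\ p_h+p_i\leq y+p_l\leq p_j+p_l$ and $p_l-p_j\leq p_l-y\leq\Delta$. By betweenness, $(y,p_l)\in t$. Hence $(p_h,p_l)\in b\diamond t\subseteq f_{hl}$.
\end{itemize}
Now suppose $p_l\in\ran(b)$. Lemma~\ref{lemSlide} gives $(x,p_l)\in b$ with $x\leq p_l-p_j+p_i$.
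\begin{itemize}
\item If $x\leq p_i$, then $f_{il}$ contains $(x,p_l)$ and $(p_j,p_l)$, and hence $(p_i,p_l)$.
\item If $x>p_i$, then $p_i\leq x\leq p_l$, $\ p_h+p_i\leq p_h+x\leq p_j+p_l$ and $p_i-p_h\leq x-p_h\leq\Delta$. By betweenness, $(p_h,x)\in t$. Hence $(p_h,p_l)\in t\diamond b\subseteq f_{hl}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Arbitrary Rule Bases: Construction}
From here on, octagons are again closed and bounded.

\begin{proof}[Proof of Proposition~\ref{propMain}]
By the product property, $\gamma_\K$ is non-vacuous and satisfies $\K$. It therefore captures every unavoidable rule. There are at most $(2M+1)^{8n}$ grid embeddings.

Suppose that $\rho\in\Lang$, with head $r(X,Y)$, is not unavoidable. By the product property, it is violated by a non-vacuous one-dimensional embedding $\delta$ that satisfies $\K$. So its body is satisfiable in $\delta$ with $X=x$ and $Y=y$, for some $(x,y)\notin\delta(r)$. Take $\delta'$, $x'$ and $y'$ from Proposition~\ref{propRounding}. Then $\delta'$ satisfies $\K$ by the first property, is non-vacuous by the third, and violates $\rho$ by the second and third. It is thus a coordinate of $\gamma_\K$, and $\gamma_\K$ violates $\rho$.

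Entailed rules are always unavoidable. Condition~3 says that, conversely, every unavoidable rule is entailed. It follows from condition~1 by the product property, and it implies condition~2 by what we have just shown. Condition~2 trivially implies condition~1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propAutomata}]
Let $\delta$ be a grid embedding and $w$ a word. Apply Lemma~\ref{lemCertificate} to the constraints of $w$, with its endpoints fixed to $x$ and $y$. We find that $(x,y)\in\delta(w)$ iff certain expressions are non-negative, each of which is an integer plus at most two terms from $\pm x,\pm y$. As $\delta(w)\subseteq[-M,M]^2$, the set $\delta(w)$ is empty or an octagon with parameters in $\half\mathbb{Z}\cap[-2M,2M]$. There are finitely many such sets. Since compositions can be computed by Fourier--Motzkin elimination, we can build a deterministic finite automaton whose state after reading $w$ is $\delta(w)$.

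The embedding $\delta$ is non-vacuous iff the state $\emptyset$ is unreachable, and it satisfies $w\rightarrow r$ iff the state reached by $w$ is contained in $\delta(r)$. We can thus determine the coordinates of $\gamma_\K$. By Proposition~\ref{propMain}, the product of their automata recognises the unavoidable bodies for each $r$. Faithful capture is possible iff these are the entailed bodies, and equivalence of finite automata is decidable.
\end{proof}

\subsection{Arbitrary Rule Bases: Dimension and Complexity}
In this subsection, $\Lang$ is the set of all Horn rules. Let $\K_0$ consist of the rules $s(X,Y)\rightarrow s(Y,X)$ and $s(X,Y)\rightarrow t(X,X)$ for all $s,t\in\R$. For words $w_1,\ldots,w_k$, we write $w_1\cap\ldots\cap w_k\rightarrow r$ for the rule with head $r(X,Y)$ whose body joins $X$ to $Y$ by $k$ internally disjoint paths with these labels.

\begin{lemma}\label{lemBands}
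The non-vacuous one-dimensional embeddings that satisfy $\K_0$ are those of the form
$\delta(s)=\{(x,y)\in J^2\mid |y-x|\leq\lambda_s\}$,
where $J$ is a non-empty compact interval of length $|J|$ and $0\leq\lambda_s\leq|J|$. In such an embedding, $\delta(s_1\cdots s_k)$ has the same form, with width $\min(|J|,\lambda_{s_1}+\ldots+\lambda_{s_k})$.
\end{lemma}
\begin{proof}
The rules of $\K_0$ force all octagons to be symmetric, to have a common domain $J$, and to contain the diagonal of $J^2$. An octagon that contains both ends of this diagonal has bounds on $x$, $y$ and $x+y$ that hold throughout $J^2$. Only the bounds on $y-x$ remain, and symmetry gives the stated form. The converse and the last claim are immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propLower}]
Let $k=n-3$, $\R=\{a_1,\ldots,a_k,b,c,r\}$ and $\K=\K_0\cup\{a_1\cdots a_k\,b\,c\rightarrow r\}$. We use Sylvester's sequence: let $q_0=1$, $\alpha_l=q_{l-1}+1$ and $q_l=q_{l-1}\alpha_l$. With $q=q_k$, we have $\sum_{l=1}^k1/\alpha_l=1-1/q$ and $q\geq2^{2^{k-1}}$. For $\beta,\eta>q$, it follows that
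\begin{align}\label{eqEgypt}
\sum_{l=1}^k\frac1{\alpha_l}+\frac1\beta+\frac1\eta<1\quad\Leftrightarrow\quad(\beta-q)(\eta-q)>q^2.
\end{align}
For $j=1,\ldots,q$, let $\beta_j=q+j$ and $\eta_j=q+\lfloor q^2/j\rfloor+1$, and let $\rho_j$ be the rule
\begin{align*}
a_1^{\alpha_1}\cap\ldots\cap a_k^{\alpha_k}\cap b^{\beta_j}\cap c^{\eta_j}\rightarrow r.
\end{align*}
Take $J=[0,1]$, $\lambda_{a_l}=1/\alpha_l$, $\lambda_b=1/\beta_j$ and $\lambda_c=1/\eta_j$, and let $\lambda_r$ be the sum of these widths. Then $\lambda_r<1$ by \eqref{eqEgypt}. This embedding satisfies $\K$ and violates $\rho_j$ at $(0,1)$, so no $\rho_j$ is unavoidable.

Suppose that a non-vacuous coordinate satisfying $\K$ violates both $\rho_i$ and $\rho_j$, where $i<j$. By Lemma~\ref{lemBands}, all of $|J|$, $\alpha_l\lambda_{a_l}$, $\beta_i\lambda_b$ and $\eta_j\lambda_c$ exceed $\lambda_r$. Since $j\leq q$, we have
\begin{align*}
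(\beta_i-q)(\eta_j-q)\leq(j-1)(q^2/j+1)<q^2.
\end{align*}
By \eqref{eqEgypt}, we get $\sum_l\lambda_{a_l}+\lambda_b+\lambda_c>\lambda_r$, which contradicts $a_1\cdots a_k\,b\,c\rightarrow r$. Each of the $q\geq 2^{2^{n-4}}$ rules therefore needs a coordinate of its own.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propCoNP}]
Let $m$ bound the number of body atoms in $\K\cup\{\rho\}$. If $\rho$ is not unavoidable, it has a non-vacuous one-dimensional countermodel. The body $\bigwedge_{s\in\R}s(X,X)$ is satisfiable there, so after a translation all octagons contain $(0,0)$ and all $8n$ bounds are non-negative. Apply Lemma~\ref{lemCone} with $H=8m$ and replace the bounds by $\sum_kz_k$. By Lemma~\ref{lemSigns}, we obtain a countermodel whose bounds are non-negative integers with polynomially many bits. Any embedding with non-negative bounds is non-vacuous, and rules can be checked in it by linear programming. The problem is therefore in coNP.

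For hardness, take a formula in conjunctive normal form. Use one relation for each propositional literal, and a further relation $r$. Let $\K$ consist of $\K_0$, the rule $rr\rightarrow r$, and the rule $p\cap\bar p\rightarrow r$ for each pair of complementary literals. Let $\rho$ be $w_1\cap\ldots\cap w_k\rightarrow r$, where $w_i$ lists the literals of the $i$th clause. In a non-vacuous coordinate that satisfies $\K$ and violates $\rho$, we have $\lambda_r<|J|$, so $rr\rightarrow r$ forces $\lambda_r=0$. Every clause then has a literal of positive width, and no two complementary literals both have positive width. The formula is thus satisfiable. Conversely, a satisfying assignment gives a countermodel with $J=[0,1]$, width $1$ for the true literals and width $0$ for all other relations.
\end{proof}

\subsection{Rules with Inverses}
Let $\K$ satisfy (H1) and (H2). We repeatedly use \emph{substitution}: if $s_1\cdots s_p\in L_s$ and $v_t\in L_{s_t}$ for all $t$, then $v_1\cdots v_p\in L_s$. Fix a word $w=a_1\cdots a_k\notin L_r$. We construct a one-dimensional embedding that satisfies $\K$, violates $w\rightarrow r$, and whose octagons share a diagonal point. The last property makes it non-vacuous.

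Let $S=\rel(w)$. For each relation or inverse relation $s$, define
\begin{align*}
S_s=S\cap\bigcup_{v\in L_s}\rel(v),\qquad n_s=|S_s|,\qquad c_s=\max_{v\in L_s}|S\cap\rel(v)|.
\end{align*}
These are unchanged when $s$ is inverted, and $c_s\leq n_s$. If $s_1\cdots s_p\in L_s$, then substitution and (H1) show that
\begin{align}\label{eqDisjoint}
S_{s_1},\ldots,S_{s_p}\text{ are pairwise disjoint subsets of }S_s,\quad\text{and}\quad c_{s_1}+\ldots+c_{s_p}\leq c_s.
\end{align}

\paragraph{First case: $\sum_in_{a_i}>n_r$.}
Represent $s$ by $\{(x,y)\in[0,n+1]^2\mid|y-x|\leq n_s\}$. These octagons contain $(0,0)$ and satisfy $\K$ by \eqref{eqDisjoint}. The pair $(0,n_r+1)$ violates $w\rightarrow r$.

\paragraph{Second case: $\sum_in_{a_i}\leq n_r$.}
We have $k\leq\sum_in_{a_i}\leq n_r\leq|S|\leq k$, so equality holds throughout. The letters of $w$ thus belong to distinct relations. Identifying the relation of $a_i$ with the number $i$, we get $S_{a_i}=\{i\}$ and $S_r=S=\{1,\ldots,k\}$. Let $h_s=\max S_s$, with $h_s=\half$ if $S_s=\emptyset$. We call $s$
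\begin{itemize}
\item \emph{external} if every word in $L_s$ contains a relation outside $S$;
\item \emph{uniform} if $\rel(v)=S_s$ for some $v\in L_s$, and there is no $v\in L_s$ for which $\rel(v)$ is a proper subset or a proper superset of $S_s$;
\item \emph{perfect} if $S_s=\{i,\ldots,j\}$ and $a_i\cdots a_j\in L_s$ for some $i\leq j$.
\end{itemize}
An external $s$ is neither uniform nor perfect. The first two notions are invariant under inversion. Let $A_s$ be the set of points $(x,y)$ such that:
\begin{itemize}
\item[(a)] $0\leq y\leq h_s$ and $y-x\leq c_s$;
\item[(b)] $|y-\half|\leq c_s$, if $s$ is external;
\item[(c)] $y\leq h_s-\half$, if $s$ is uniform and not perfect;
\item[(d)] $y-x\leq n_s-\half$, if $S_s=\{1,\ldots,n_s\}\neq\emptyset$ and $s$ is not perfect.
\end{itemize}
We define $\delta(s)=\{(x,y)\in A_s\mid(y,x)\in A_{s^{-1}}\}$. This is an octagon, and $\delta(s^{-1})$ is its inverse. By inspection, every $\delta(s)$ contains $(\half,\half)$. Since $a_i$ is perfect, $\delta(a_i)$ contains $(i-1,i)$, so $(0,k)\in\delta(w)$. Since $r$ is not perfect, (d) gives $(0,k)\notin\delta(r)$. It remains to check the rules of $\K$.

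\begin{lemma}\label{lemModel}
The embedding $\delta$ satisfies $\K$.
\end{lemma}
\begin{proof}
Let $s_1\cdots s_p\rightarrow s$ be a rule of $\K$, or the result of inverting both sides of such a rule. Let $(x_{t-1},x_t)\in\delta(s_t)$ for $t=1,\ldots,p$. It suffices to show that $(x_0,x_p)\in A_s$. Note that $|x_t-x_{t-1}|\leq c_{s_t}$. We first establish the following.

\smallskip
\noindent\emph{Claim.} Suppose that $S_s\neq\emptyset$ is the union of $S_{s_1},\ldots,S_{s_p}$, that $x_p>h_s-\half$, and that $s_{t+1},\ldots,s_p$ are uniform, where $0\leq t\leq p$. Let $j=h_s-(n_{s_{t+1}}+\ldots+n_{s_p})$. Then $s_{t+1},\ldots,s_p$ are perfect, the sets $S_{s_{t+1}},\ldots,S_{s_p}$ are successive intervals with union $\{j+1,\ldots,h_s\}$, and $x_t>j-\half$. In particular, if $t=0$, then $s$ is perfect.

\smallskip
We use downward induction on $t$, the case $t=p$ being trivial. Assume the claim for some $t\geq1$, and let $s_t$ be uniform. Then $S_{s_t}$ is a non-empty subset of $\{1,\ldots,j\}$, and $j-\half<x_t\leq h_{s_t}$. Hence $h_{s_t}=j$, and $s_t$ is perfect by (c). Moreover, $x_{t-1}\geq x_t-n_{s_t}>j-n_{s_t}-\half$. This gives the claim for $t-1$. Its last sentence follows by substitution.

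\smallskip
\noindent\emph{Condition (a).} This follows from $0\leq x_p\leq h_{s_p}\leq h_s$ and \eqref{eqDisjoint}.

\smallskip
\noindent\emph{Condition (b).} If some $s_t$ is external, then (b) for $s_t$ and the bounds on the later steps give
\begin{align}\label{eqExternal}
|x_p-\half|\leq c_{s_1}+\ldots+c_{s_p}.
\end{align}
If $s$ is external, then some $s_t$ is external by substitution, and (b) follows from \eqref{eqExternal} and \eqref{eqDisjoint}.

\smallskip
\noindent\emph{Condition (c).} Let $s$ be uniform. Suppose first that some $s_t$ is external. Then $c_{s_1}+\ldots+c_{s_p}\leq n_s-1$, since otherwise substitution would give a word $v\in L_s$ with $\rel(v)\supsetneq S_s$. By \eqref{eqExternal}, $x_p\leq n_s-\half\leq h_s-\half$.

If no $s_t$ is external, choose $v_t\in L_{s_t}$ with $\rel(v_t)\subseteq S_{s_t}$ for each $t$. Uniformity of $s$ gives $\rel(v_1\cdots v_p)=S_s$. By \eqref{eqDisjoint}, $\rel(v_t)=S_{s_t}$ for all $t$, and these sets cover $S_s$. If the relations of some word in $L_{s_t}$ formed a proper subset or superset of $S_{s_t}$, using that word in place of $v_t$ would contradict the uniformity of $s$. So all $s_t$ are uniform. By the claim, $x_p>h_s-\half$ is only possible if $s$ is perfect.

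\smallskip
\noindent\emph{Condition (d).} Let $S_s=\{1,\ldots,n_s\}\neq\emptyset$, so that $h_s=n_s$, and suppose $x_p-x_0>n_s-\half$. We show that $s$ is perfect. From $x_0\geq0$ and $x_p\leq h_s$, we get $x_p>h_s-\half$ and $x_0<\half$. By integrality and \eqref{eqDisjoint},
\begin{align*}
n_s\leq\sum_tc_{s_t}\leq\sum_tn_{s_t}\leq n_s.
\end{align*}
Thus $c_{s_t}=n_{s_t}$ for all $t$, and the sets $S_{s_t}$ cover $S_s$. If $p=1$, then $s_1$ is perfect by (d), and hence so is $s$.

Let $p\geq2$, so that (H2) applies to every $s_t$. As $c_{s_t}=n_{s_t}$, some $v'\in L_{s_t}$ has $S_{s_t}\subseteq\rel(v')$. If $s_t$ is not external, some $v\in L_{s_t}$ has $\rel(v)\subseteq S_{s_t}$. By (H2), we then have $\rel(v)=S_{s_t}$ and $s_t$ is uniform. Every $s_t$ is therefore external or uniform. If all are uniform, the claim shows that $s$ is perfect.

Otherwise, let $s_t$ be the last external letter. The claim applies with $j=n_{s_1}+\ldots+n_{s_t}$, and together with (b) it gives $j-\half<x_t\leq n_{s_t}+\half$. Hence $n_{s_t}=j$, and $n_{s_i}=0$ for all $i<t$. If $n_{s_1}=0$, then $s_1$ is external and (b) for $s_1^{-1}$ gives $x_0=\half$, which is false. So $t=1$ and $S_{s_1}=\{1,\ldots,j\}\neq\emptyset$. As $s_1$ is external, it is not perfect, and (d) gives $x_1-x_0\leq j-\half$. Adding the remaining steps yields $x_p-x_0\leq n_s-\half$, a contradiction.
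\end{proof}

\begin{proof}[Proof of Proposition~\ref{propInverse}]
We have constructed a non-vacuous one-dimensional countermodel for each non-entailed rule $w\rightarrow r$. In the first case, it depends only on $S$, for which there are at most $2^n$ choices. In the second case, it depends only on $w$, which repeats no relation. There are $\sum_{k=1}^n2^kn!/(n-k)!=O(2^nn!)$ such words. By the product property, the embedding with these countermodels as coordinates captures $\K$ faithfully.
\end{proof}

\end{document}
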